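# A nearly cubic lower bound for sign-preserving Newton steps for a rank-structured algebraic Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $XCX-XE-AX+B=0$ with $n\times n$ coefficients is studied when the associated M-matrix is a diagonal matrix minus a nonnegative matrix of fixed rank $k$. For $k=1$, Bini, Iannazzo and Poloni embedded the linear system of Newton's method in an M-matrix system with $O(n^2)$ nonzero entries. We show that $O(n^2\log n)$ entries suffice for $k\le4$, but that the best exponent tends to $3$ as $k$ grows.

For each $\varepsilon>0$ and all large $n$ we construct well-conditioned equations with $k=O(\varepsilon^{-2})$ for which every such embedding has at least $n^{3-\varepsilon}$ nonzero entries. The bound also holds for embeddings with arbitrary signs, provided that their componentwise condition number is below a small power of $n$. It holds as well for programs of order-preserving operations that approximate the minimal solution entrywise, as a function of $n$ row scalings of $B$.

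**Key words.** nonsymmetric algebraic Riccati equation, Newton's iteration, M-matrix, lower bound, monotone computation, componentwise conditioning

**AMS subject classifications.** 15A24, 65F05, 65Y20, 68Q17

## 1. Introduction

We are concerned with the nonsymmetric algebraic Riccati equation

$$XCX-XE-AX+B=0,\qquad A,B,C,E\in\mathbb R^{n\times n},\tag{1.1}$$

under the assumption that

$$M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix}=\begin{bmatrix}D&0\\0&\Delta\end{bmatrix}-N,\qquad N\ge0,\quad\operatorname{rank}N\le k,\tag{1.2}$$

is an irreducible M-matrix, with $D$ and $\Delta$ diagonal. The equation of transport theory [10] has $k=1$.

For $k=1$, D. A. Bini, B. Iannazzo and F. Poloni [1] perform a Newton step in $O(n^2)$ arithmetic operations. Besides being fast, their reduction preserves signs. The Jacobian, which has about $2n^3$ nonzero entries, is a Schur complement of an M-matrix with only $O(n^2)$ nonzero entries [1, Section 7]. The system of order $2n$ that they actually solve is again an M-matrix system [1, Lemma 2.4].

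They use these facts to prove nonsingularity and to control conditioning. Sign structure is also the basis of the entrywise accurate methods for (1.1) [9, 18]. At the end of [1], an extension of the algorithm to rank $k$ is indicated.

Here we prove that such an extension cannot be both fast and sign-preserving for all $k$. Let $\varepsilon>0$. For a fixed $k=O(\varepsilon^{-2})$ and all large $n$, we construct equations (1.1), (1.2) with the following properties (Theorem 6.2).

1. Every M-matrix system with nonnegative input and output maps which inverts the Jacobian of the first Newton step has at least $n^{3-\varepsilon}$ nonzero entries.
2. The same is true for systems with arbitrary signs whose componentwise condition number is at most $n^{\gamma}$, where $\gamma>0$ depends only on $\varepsilon$. The Jacobian itself has componentwise condition number at most $3$.
3. Suppose that the rows of $B$ are scaled by $n$ input parameters in $(0,1]$. Every program of differentiable order-preserving operations which computes a Newton iterate, or the minimal solution, from these parameters has at least $n^{3-\varepsilon}$ instructions.

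An entrywise relative error of $1/2$ is tolerated throughout, and any amount of preprocessing of the fixed data is free.

In the other direction, we give M-matrix embeddings with $O(n^2\log n)$ entries for $k\le4$, and with $O(n^{3-2/(k-1)})$ entries for $k\ge5$. If neither signs nor componentwise conditioning are restricted, $O(n^2)$ entries suffice for every fixed $k$. Our examples are obtained by a random choice and the constants are very large, so the lower bounds are asymptotic statements.

Two lines of earlier work are close to ours. The first concerns the nonnegative rank, which is the least inner dimension of a factorization into two nonnegative matrices. It equals the rank when the latter is at most $2$ [2], and it can be of order at least $\sqrt n$ for rank $3$ [4]. M. Kwan, L. Sauermann and Y. Zhao [12] showed that it can be $n^{1-o(1)}$ for rank $n^{o(1)}$. Such bounds do not by themselves give superlinear operation counts. For instance, the matrix of [12] is a nonnegative function of the inner product on a discrete cube. It can therefore be applied to a vector with $O(n\log^2n)$ operations and no subtraction, by treating one coordinate at a time.

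The second line concerns monotone linear circuits. The method of E. I. Nechiporuk, K. Mehlhorn and N. Pippenger [15, 11] gives nearly quadratic bounds for 0–1 matrices without large all-one submatrices. M. Find et al. [3] extended it to Kronecker products. These arguments rest on the zero pattern, and they cannot apply in bounded rank, since a 0–1 matrix of rank $k$ has at most $2^k$ distinct rows. Our hard matrices have bounded rank and no zero entries. For general matrix products, a conflict between speed and strong forms of stability was found by W. Miller [16].

Our proof borrows several ideas. Section 4 is a weighted version of Nechiporuk's argument, extended to systems with cycles and signs. Comparing two classes of entries on every large submatrix is the corruption method of A. Razborov [17]. Fourier estimates for inner products in fixed dimension were used by H. Hatami, K. Hosseini and S. Lovett [7], and the sampling argument in Lemma 5.2 follows the pattern of [5].

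Section 2 fixes the computational models, and Section 3 contains the upper bounds. Sections 4 and 5 prepare the lower bounds, which are proved in Section 6. Section 7 discusses their meaning for numerical stability, and Section 8 lists what remains open.

## 2. Preliminaries

Inequalities and absolute values of matrices are entrywise, and $\operatorname{nnz}$ counts nonzero entries. We write $[n]=\{1,\dots,n\}$, and $f(L)=\sum_{l\in L}f_l$ for $f\in\mathbb R^n$ and $L\subseteq[n]$. A matrix $\widetilde T$ *approximates* $T\ge0$ if $|\widetilde T-T|\le T/2$. Recall that a matrix with nonpositive off-diagonal entries is a nonsingular M-matrix exactly when it has a nonnegative inverse. Its diagonal is then positive.

Let $\mathcal R(X)$ be the left-hand side of (1.1). Newton's iteration is

$$M_{X^{(m)}}\operatorname{vec}(X^{(m+1)}-X^{(m)})=\operatorname{vec}\mathcal R(X^{(m)}),\qquad X^{(0)}=0,$$

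where the Jacobian is

$$M_X=(E-CX)^T\otimes I+I\otimes(A-XC).$$

We need the following result; see [6] and [1, Theorem 3.1].

**Theorem 2.1.** *If $M$ is an irreducible M-matrix, then every $M_{X^{(m)}}$ is a nonsingular M-matrix, and $X^{(m)}$ increases to the minimal nonnegative solution $X_*$ of (1.1).*

The next definition describes a general way of replacing a linear map by a sparse linear system.

**Definition 2.2.** A *realization* of a real matrix $T$ is a representation

$$T=V\mathcal B^{-1}U,$$

where $\mathcal B$ is nonsingular and of any order. Its *size* is $\operatorname{nnz}U+\operatorname{nnz}\mathcal B+\operatorname{nnz}V$. It is *positive* if $\mathcal B$ is an M-matrix and $U,V\ge0$. Its *condition number* is the least $K$ such that

$$|V\mathcal B^{-1}|\,|\mathcal B|\,|\mathcal B^{-1}U|\le K|T|,\tag{2.1}$$

and is infinite if there is no such $K$.

This is the componentwise condition number of $T$ with respect to relative perturbations of the entries of $\mathcal B$; see Section 7.

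If $M_X$ is a Schur complement of a nonsingular M-matrix $\mathcal B$, then $M_X^{-1}$ is a block of $\mathcal B^{-1}$, and we obtain a positive realization of $M_X^{-1}$. Any fixed sequence of additions and multiplications by nonnegative constants also gives a positive realization, with $\mathcal B$ unit triangular. This covers substitution with the LU factors of an M-matrix, however those factors were computed.

We also use a nonlinear model.

**Definition 2.3.** A *monotone program* with input $x\in[0,1]^n$ is a fixed sequence of instructions $z\leftarrow\varphi(z',z'')$, where $z',z''$ are inputs or earlier results. Each instruction has its own function $\varphi$, which is differentiable and has nonnegative partial derivatives at every point where it is evaluated. The outputs are chosen among the results.

The functions $\varphi$ may contain arbitrary constants. Sums, products of nonnegative quantities, and quotients $z'/(c-z'')$ with $z'\ge0$ and $z''<c$ are allowed. General differences and general quotients are not.

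## 3. Sparse realizations of Newton's step

We first show what can be achieved for each fixed rank. The grouping used for $k\ge5$ is familiar from halfspace range searching; compare [13].

**Theorem 3.1.** *Fix $k$. Let $M$ be as in (1.2), and let $X$ be a Newton iterate. Then $M_X^{-1}$ has a realization of size $O(n^2)$. It has a positive realization of size*

$$O(n^2)\ \text{ if }k\le2,\qquad O(n^2\log n)\ \text{ if }k\le4,\qquad O(n^{3-1/p})\ \text{ if }k\ge5,$$

*where $p=\lfloor(k-1)/2\rfloor$.*

*Proof.* We have $E-CX=D-N_E$ and $A-XC=\Delta-N_A$, where

$$N_E=\begin{bmatrix}I&0\end{bmatrix}N\begin{bmatrix}I\\X\end{bmatrix},\qquad N_A=\begin{bmatrix}X&I\end{bmatrix}N\begin{bmatrix}0\\I\end{bmatrix}$$

are nonnegative and have rank at most $k$. Suppose that $N_E^T$ and $N_A$ have realizations of size at most $S$. Taking $n$ copies of each gives a realization $V_0\mathcal B_0^{-1}U_0$ of $N_E^T\otimes I+I\otimes N_A$ of size at most $2nS$. With $\mathcal D=D\otimes I+I\otimes\Delta$, the Jacobian is the Schur complement of $\mathcal B_0$ in

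$$\mathcal B=\begin{bmatrix}\mathcal D&-V_0\\-U_0&\mathcal B_0\end{bmatrix}.\tag{3.1}$$

If the two realizations are positive, the block inversion formula gives $\mathcal B^{-1}\ge0$, so $\mathcal B$ is an M-matrix.

It remains to realize a nonnegative $n\times n$ matrix with entries $y_i^Tx_l$, where $x_l,y_i\in\mathbb R^k$. This factorization is itself a realization of size $O(n)$. If $k\le2$, the cone generated by the columns of the matrix is generated by at most two of them, so the factors can be taken nonnegative.

Let $k\ge3$. For nonempty $J\subseteq[n]$, consider the cone

$$\mathcal K_J=\{x\in\mathbb R^k:\ y_i^Tx\ge0\text{ for }i\in J\}.$$

By the upper bound theorem [14], a polytope of dimension at most $k-1$ with at most $g$ facets has $O(g^p)$ vertices. After splitting off the lineality space of $\mathcal K_J$, we see that this cone is generated by $O(|J|^p)$ vectors. Let them be the columns of $G_J$. By Carathéodory's theorem, each vector of $\mathcal K_J$ is a nonnegative combination of at most $k$ of them.

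Divide $[n]$ into $O(n^{1-1/p})$ groups of size at most $\lceil n^{1/p}\rceil$, and halve each group repeatedly down to singletons. For a group $J$ write $[x_1\cdots x_n]=G_JS_J$. For a half $J'$ of a set $J$ write $G_J=G_{J'}S_{J'}$. All these matrices $S_J$ can be taken nonnegative, with at most $k$ nonzero entries per column.

Given $\xi\in\mathbb R^n$, compute $z_J=S_J\xi$ for each group and $z_{J'}=S_{J'}z_J$ for each half. Then $G_Jz_J=\sum_l\xi_lx_l$ for every $J$. The $i$th output is $(y_i^TG_{\{i\}})z_{\{i\}}$, and $y_i^TG_{\{i\}}\ge0$.

This is a positive realization. Each group contributes $O(n+\sum_J|J|^p)$ to its size, where the sum is over the sets obtained from that group. The contribution is $O(n\log n)$ if $p=1$ and $O(n)$ if $p\ge2$. □

## 4. Splitting a realization

Fix an integer $t$ with $1\le t\le n$. Call a vector $f\in\mathbb R^n_+$ *spread* if $t\|f\|_\infty\le f([n])$. Nonnegative combinations of spread vectors are spread.

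**Lemma 4.1.** *There is a continuous map $\Phi:\mathbb R^n_+\to\mathbb R^n_+$ such that $\Phi(f)\le f$, the vector $\Phi(f)$ has fewer than $t$ nonzero entries, and $f-\Phi(f)$ is spread.*

*Proof.* Put

$$\theta=\min_{J\subseteq[n],\ |J|<t}\frac{f([n]\setminus J)}{t-|J|},\qquad\Phi(f)_l=\max(f_l-\theta,0).$$

Both depend continuously on $f$. If $J_0$ attains the minimum, then for every $\theta'>\theta$

$$\sum_l\min(f_l,\theta')\le|J_0|\theta'+(t-|J_0|)\theta<t\theta'.$$

Taking $\theta'$ close to $\theta$ shows that $J_1=\{l:f_l>\theta\}$ has fewer than $t$ elements. The entries of $f-\Phi(f)$ are at most $\theta$. Their sum is $|J_1|\theta+f([n]\setminus J_1)$, which is at least $t\theta$ by the definition of $\theta$. □

The next lemma is the only place where the structure of a realization enters the lower bound.

**Lemma 4.2.** *Let $T\ge0$ have $n$ columns, and let $K\ge1$. Suppose that $T$ has a realization of size $S$ which is positive or has condition number at most $K$. Then there are nonnegative matrices $Y,G,W,W'$ such that the rows of $W'$ are spread and*

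$$T\le Y+GW,\qquad Y\le T,\qquad W\le W',\qquad GW'\le KT,\qquad\operatorname{nnz}Y+\operatorname{nnz}W\le tS.$$

*Proof.* Let $H_*=\mathcal B^{-1}U$. For every matrix $H$ of the same shape,

$$T=VH+V\mathcal B^{-1}(U-\mathcal BH).\tag{4.1}$$

We shall choose $H$ with fewer than $t$ nonzero entries in each row, and put

$$Y=\min(|VH|,T),\qquad G=|V\mathcal B^{-1}|,\qquad W=|U-\mathcal BH|.$$

Then $T\le Y+GW$ and $Y\le T$. Moreover, $\operatorname{nnz}Y\le t\operatorname{nnz}V$ and $\operatorname{nnz}W\le\operatorname{nnz}U+t\operatorname{nnz}\mathcal B$. It remains to choose $H$ and $W'$. We apply $\Phi$ to matrices row by row.

Suppose that (2.1) holds. Let $H$ have absolute value $\Phi(|H_*|)$ and the signs of $H_*$. Then $|H_*-H|$ has spread rows and is at most $|H_*|$. Hence $W'=|\mathcal B|\,|H_*-H|$ has spread rows and dominates $W=|\mathcal B(H_*-H)|$. By (2.1), $GW'\le KT$.

Suppose instead that the realization is positive. After scaling the rows of $\mathcal B$ and $U$, we may assume from the start that $\mathcal B=I-Q$ with $Q\ge0$. Since $0\le H_*=U+QH_*$, the continuous map $H\mapsto\Phi(U+QH)$ takes the box $0\le H\le H_*$ into itself. By Brouwer's theorem it has a fixed point $H$. For this choice,

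$$U-\mathcal BH=(U+QH)-\Phi(U+QH)$$

is nonnegative and has spread rows. Take $W'=W$. Both terms of (4.1) are nonnegative, so $GW'\le T$. □

## 5. Slabs around a hyperplane

The hard matrices will have entries close to $(a_l^Tb_i)^2$, up to scaling, for random vectors $a_l,b_i\in\mathbb R^d$. Row $i$ thus puts much less weight on a thin slab around the hyperplane $b_i^\perp$ than on a nearby parallel slab. We show that a fixed spread vector can imitate this behaviour for only a few $i$.

From now on $d>22000$ is a fixed integer. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. Let $\mu$ be the uniform probability measure on

$$\Omega=\{a\in\mathbb R^d:\ 1/2\le\|a\|_2\le1\}.$$

Given $0<w\le h\le\delta\le1/2$, define

$$\kappa(s)=\max(0,1-|s|/w),\qquad\alpha=wh^3\delta^{-8},\qquad\psi(s)=\kappa(s-h)-\delta^{-2}\kappa(s)-\alpha.\tag{5.1}$$

**Lemma 5.1.** *Suppose that $\alpha\le1$. Let $\Lambda\subseteq\Omega$ have positive measure, and let*

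$$\mathcal E=\Big\{b\in\Omega:\ \int_\Lambda\psi(a^Tb)\,d\mu(a)>0\Big\}.$$

*Then $\mu(\mathcal E)^2\lesssim\delta^d/(\alpha\,\mu(\Lambda))$.*

*Proof.* Let $f$ be the uniform probability density on $\Lambda$ with respect to Lebesgue measure, so that $\|f\|_\infty=\|f\|_2^2\lesssim1/\mu(\Lambda)$. For $b\in\mathbb R^d$ put

$$p(b)=\int f(a)\kappa(a^Tb-h)\,da,\qquad z(b)=\int f(a)\kappa(a^Tb)\,da.$$

The points of $\mathcal E$ satisfy

$$p(b)>\delta^{-2}z(b)+\alpha.\tag{5.2}$$

Let $\rho=h/\delta\le1$. We estimate from both sides the volume of

$$\mathcal P=\{(b,y):\ b\in\mathcal E,\ b+y\in\mathcal E,\ \|y\|_2\le\rho,\ p(b+y)\le p(b)\}.$$

Cover $\Omega$ by $O(\rho^{-d})$ disjoint cubes of diameter $\rho$. By the Cauchy–Schwarz inequality, the pairs of points of $\mathcal E$ lying in a common cube have volume $\gtrsim\rho^d\mu(\mathcal E)^2$. By symmetry, the condition on $p$ retains at least half of them. Thus

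$$\operatorname{vol}\mathcal P\gtrsim\rho^d\mu(\mathcal E)^2.\tag{5.3}$$

*Comparison of two second differences.* For $\|y\|_2\le\rho$ define

$$\begin{aligned}r(b,y)={}&z(b)-2z(b+y/2)+z(b+y)\\&-\frac1{4h^2}\int f(a)(a^Ty)^2\big[\kappa(a^Tb-h)-2\kappa(a^Tb)+\kappa(a^Tb+h)\big]\,da.\end{aligned}$$

We have $\kappa(s)=\int\widehat\kappa(\theta)e^{\mathrm i\theta s}d\theta$, where $\widehat\kappa$ is integrable and $0\le\widehat\kappa\le w$. Therefore

$$r(b,y)=\int\widehat\kappa(\theta)\int f(a)\,\chi(\theta,a^Ty)\,e^{\mathrm i\theta a^Tb}\,da\,d\theta,$$

where

$$\chi(\theta,\sigma)=(e^{\mathrm i\theta\sigma/2}-1)^2+\frac{\sigma^2}{2h^2}(1-\cos\theta h).$$

For real $u$ we have $|(e^{\mathrm iu}-1)^2+u^2|\le|u|^3$ and $|1-\cos u-u^2/2|\le|u|^3/6$. The quadratic terms in $\chi$ cancel, so $|\chi(\theta,\sigma)|\le|\theta|^3\rho^3$ for $|\sigma|\le\rho$.

The frequencies $|\theta|\le1/\delta$ contribute at most $w\rho^3\delta^{-4}=\delta\alpha\le\alpha/2$ to $|r(b,y)|$. By the Plancherel theorem and Minkowski's inequality, the contribution of the other frequencies has $L^2$ norm, as a function of $b$, at most

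$$\int_{|\theta|>1/\delta}w\,|\theta|^3\rho^3\Big(\frac{2\pi}{|\theta|}\Big)^{d/2}\|f\|_2\,d\theta\lesssim\alpha\,\delta^{d/2}\|f\|_2.$$

Apply Chebyshev's inequality for each $y$ and integrate over $y$. This gives

$$\operatorname{vol}\{(b,y):\ \|y\|_2\le\rho,\ |r(b,y)|>\alpha\}\lesssim\rho^d\delta^d/\mu(\Lambda).\tag{5.4}$$

*The remaining pairs.* Let $(b,y)\in\mathcal P$ and $|r(b,y)|\le\alpha$. Since $f$ and $\kappa$ are nonnegative, the definition of $r$ gives

$$\frac1{4h^2}\int f(a)(a^Ty)^2\kappa(a^Tb-h)\,da\le\alpha+z(b)+\tfrac12\delta^{-2}z(b)+z(b+y)\le2p(b).$$

The last inequality follows from (5.2) at $b$ and from $z(b+y)\le p(b+y)\le p(b)$. Hence

$$y^T\Sigma_by\le8h^2,\tag{5.5}$$

where $\Sigma_b=\int aa^Tg_b(a)\,da$ and $g_b(a)=f(a)\kappa(a^Tb-h)/p(b)$.

The function $g_b$ is a probability density, and $\|g_b\|_\infty\lesssim1/(\alpha\mu(\Lambda))$ by (5.2). In particular $\Sigma_b$ is positive definite. The mean of $a^T\Sigma_b^{-1}a$ under $g_b$ is $d$, so the ellipsoid $a^T\Sigma_b^{-1}a\le2d$ carries at least half of the mass. Comparing this mass with the volume of the ellipsoid yields $\sqrt{\det\Sigma_b}\gtrsim\alpha\mu(\Lambda)$.

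For each $b\in\mathcal E$, the vectors $y$ satisfying (5.5) therefore have volume $\lesssim h^d/(\alpha\mu(\Lambda))$. Since $h=\rho\delta$ and $\alpha\le1$, this and (5.4) give

$$\operatorname{vol}\mathcal P\lesssim\rho^d\delta^d/(\alpha\mu(\Lambda)).$$

Comparison with (5.3) completes the proof. □

We now pass from measurable sets to all large subsets of a random sample.

**Lemma 5.2.** *Let $n\ge3$, $1/n\le\eta\le1$ and $s=\lceil12\eta^{-2}\ln n\rceil$. Let $\omega:\Omega\times\Omega\to[-1,1]$ be measurable, and suppose that*

$$\mu\Big\{b:\int_\Lambda\omega(a,b)\,d\mu(a)>0\Big\}\le n^{-3}\quad\text{whenever }\mu(\Lambda)\ge n^{-3}.$$

*Draw $a_1,\dots,a_n,b_1,\dots,b_n$ independently from $\mu$. With probability at least $1-1/n$, for all $L,I\subseteq[n]$ with $|L|,|I|\ge2s/\eta$, the mean of $\omega(a_l,b_i)$ over $L\times I$ is at most $6\eta$.*

*Proof.* For $J=(j_1,\dots,j_s)\in[n]^s$ define

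$$g_J(a)=\frac1s\sum_{v=1}^s\omega(a,b_{j_v}),\qquad\Lambda_J=\{a:g_J(a)\ge4\eta\},\qquad\Lambda'_J=\Big\{b:\int_{\Lambda_J}\omega(a,b)\,d\mu(a)>0\Big\}.$$

With probability at least $1-1/n$, every $J$ has the following two properties.

- (a) If $\mu(\Lambda_J)<n^{-3}$, then fewer than $s$ of the $a_l$ lie in $\Lambda_J$.
- (b) If $\mu(\Lambda_J)\ge n^{-3}$, then fewer than $2s$ of the $b_i$ lie in $\Lambda'_J$.

Indeed, condition on $b_{j_1},\dots,b_{j_s}$. A failure requires $s$ of the other sample points to fall in a fixed set of measure at most $n^{-3}$. This has probability at most $n^sn^{-3s}$, and there are $n^s$ choices of $J$.

Fix a sample satisfying (a) and (b), and suppose that the mean over $L\times I$ exceeds $6\eta$. Then $\eta<1/6$. Let $g(a)$ be the mean of $\omega(a,b_i)$ over $i\in I$, and put $R_J=\{a:|g_J(a)-g(a)|>\eta\}$.

Choose $J$ uniformly in $I^s$. By Hoeffding's inequality [8], each $a$ lies in $R_J$ with probability at most $2e^{-s\eta^2/2}\le2n^{-6}$. So the expectation of $\#\{l:a_l\in R_J\}+2n^4\mu(R_J)$ is less than $1$. We can thus fix $J$ such that $R_J$ contains no $a_l$ and $\mu(R_J)\le n^{-4}/2$.

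Since $g\le1$, more than $\eta|L|\ge2s$ indices $l\in L$ satisfy $g(a_l)\ge5\eta$. The corresponding points lie in $\Lambda_J$, so (a) gives $\mu(\Lambda_J)\ge n^{-3}$.

On $\Lambda_J\setminus R_J$ we have $g\ge3\eta$, and $R_J$ occupies at most a fraction $\eta/2$ of $\Lambda_J$. Hence the mean of $g$ on $\Lambda_J$ is at least $3\eta-(1+3\eta)\eta/2\ge2\eta$. This mean is the average over $i\in I$ of the means of $\omega(\cdot,b_i)$ on $\Lambda_J$, each of which is at most $1$. So at least $2\eta|I|\ge4s$ of them are positive, which contradicts (b). □

For the rest of this section and in Theorem 6.1, put

$$\delta=n^{-11/d},\qquad q=\lceil\delta^{-541}\rceil.$$

Given a sample as in Lemma 5.2, define the index sets of the two slabs by

$$F_i=\{l:|a_l^Tb_i-h|\le w/2\},\qquad Z_i=\{l:|a_l^Tb_i|\le w\}.$$

**Corollary 5.3.** *Let $n$ be sufficiently large, and let $0<w\le h\le\delta$ be such that $\delta^{178}\le\alpha\le1$. With probability at least $1-1/n$ the following holds. For every $f\in\mathbb R^n_+$, fewer than $q$ indices $i$ violate*

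$$f(F_i)\le4\alpha f([n])+2\delta^{-2}f(Z_i)+q\|f\|_\infty.\tag{5.6}$$

*Proof.* Take $\omega(a,b)=\delta^2\psi(a^Tb)/2$ and $\eta=\delta^{180}/12$. Then $|\omega|\le1$, and $\alpha\ge\eta\ge1/n$ for large $n$. If $\mu(\Lambda)\ge n^{-3}$, Lemma 5.1 gives $\mu(\mathcal E)^2\lesssim n^{-11+1+3}=n^{-7}$. So Lemma 5.2 applies for large $n$. Also $2s/\eta=O(\delta^{-540}\ln n)$ is at most $q$.

Consequently, the mean of $\psi(a_l^Tb_i)$ over $L\times I$ is at most $12\eta\delta^{-2}\le\alpha$ whenever $|L|,|I|\ge q$. We have $\kappa(a_l^Tb_i-h)\ge1/2$ for $l\in F_i$, while $\kappa(a_l^Tb_i)$ is at most the indicator of $Z_i$. Thus, for $|I|=q$ and every $L\subseteq[n]$,

$$\frac1q\sum_{i\in I}\Big(|L\cap F_i|-2\delta^{-2}|L\cap Z_i|-4\alpha|L|\Big)\le q.$$

Indeed, the left-hand side is nonpositive if $|L|\ge q$, and is at most $|L|$ otherwise.

Apply this to $L=\{l:f_l>\theta\}$ and integrate over $0\le\theta\le\|f\|_\infty$. We find that (5.6) holds on average over every set of $q$ indices, so it cannot fail at all of them. □

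## 6. The lower bound

The next theorem concerns the linear map $x\mapsto N_1\operatorname{diag}(x)N_2^T$, which has only $n$ inputs. Afterwards we locate this map inside the first Newton step.

**Theorem 6.1.** *Let $d>22000$, and let $n$ be sufficiently large. There are $n\times n$ matrices $N_1,N_2$ of rank at most $d(d+1)/2+1$, with entries in $[\delta^{120}/2,1]$, for which the $n^2\times n$ matrix*

$$T_{(i,j),l}=N_1(i,l)\,N_2(j,l)$$

*has the following property. Let $T/20\le\widetilde T\le T$. Every realization of $\widetilde T$ which is positive, or has condition number at most $n^{11/d}$, has size*

$$S\gtrsim n^{3-21758/d}.$$

*Proof.* We use two independent samples $(a^\nu_l,b^\nu_i)$, $\nu=1,2$, with the following parameters in (5.1).

| $\nu$ | $h_\nu$ | $w_\nu$ | $\alpha_\nu$ |
|---|---|---|---|
| 1 | $\delta^{42}$ | $\delta^{60}$ | $\delta^{178}$ |
| 2 | $\delta^{10}$ | $\delta^{12}$ | $\delta^{34}$ |

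Denote the corresponding index sets by $F^\nu_i$ and $Z^\nu_i$, and put

$$N_\nu(i,l)=\tfrac12\Big(\big((a^\nu_l)^Tb^\nu_i\big)^2+w_\nu^2\Big).\tag{6.1}$$

The bounds on the entries are immediate, and expanding the square gives the bound on the rank. Moreover,

$$h_\nu^2/8\le N_\nu(i,l)\le2h_\nu^2\ \text{ for }l\in F^\nu_i,\qquad N_\nu(i,l)\le w_\nu^2\ \text{ for }l\in Z^\nu_i.$$

*Choice of the samples.* For fixed $b\in\Omega$ and $a$ distributed according to $\mu$, the density of $a^Tb$ on $[-1/4,1/4]$ lies between two positive constants. Conditionally on all the $b^\nu_i$, the four cardinalities below are therefore binomial variables with means of the indicated orders:

$$|F^1_i|\asymp|Z^1_i|\asymp nw_1,\qquad|F^1_i\cap F^2_j|\asymp|F^1_i\cap Z^2_j|\asymp nw_1w_2.\tag{6.2}$$

All these means exceed $\sqrt n$ for large $n$. A binomial variable with mean $\lambda$ lies outside $[\lambda/2,2\lambda]$ with probability at most $2e^{-\lambda/8}$. So we can fix samples for which (6.2) holds for all $i,j$, and the conclusion of Corollary 5.3 holds for $\nu=1,2$.

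Let $\tau$ be row $(i,j)$ of $T$, and put $\Gamma_{ij}=F^1_i\cap F^2_j$. Then

$$\tau([n])\le n,\qquad\tau(Z^1_i)\lesssim n\delta^{180},\qquad\tau(F^1_i)\lesssim n\delta^{144},\qquad\tau(F^1_i\cap Z^2_j)\lesssim n\delta^{180},\tag{6.3}$$

whereas

$$\tau(\Gamma_{ij})\gtrsim nw_1h_1^2w_2h_2^2=n\delta^{176}.\tag{6.4}$$

*Splitting.* Apply Lemma 4.2 to $\widetilde T$ with $K=1/\delta$ and $t=\lceil\delta^{-719}\rceil\le n$. Let $f_v$ and $W_v$ be the rows of $W'$ and $W$. For every pair $(i,j)$,

$$\sum_vG_{(i,j),v}\,f_v\le\delta^{-1}\tau.\tag{6.5}$$

Since $f_v$ is spread,

$$q\|f_v\|_\infty\le(q/t)f_v([n])\lesssim\delta^{178}f_v([n]).\tag{6.6}$$

Call $(i,j)$ *exceptional for $v$* if both of the following hold.

- In the first sample, $i$ violates (5.6) for the vector $f_v$.
- In the second sample, $j$ violates (5.6) for the vector that equals $f_v$ on $F^1_i$ and is zero elsewhere.

For each $v$ there are fewer than $q$ such indices $i$, and for each of them fewer than $q$ such indices $j$. So each $v$ has fewer than $q^2$ exceptional pairs.

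*Nonexceptional terms.* If $(i,j)$ is not exceptional for $v$, then (5.6) and (6.6) give at least one of the inequalities

$$\begin{aligned}f_v(\Gamma_{ij})&\le f_v(F^1_i)\lesssim\delta^{178}f_v([n])+\delta^{-2}f_v(Z^1_i),\\f_v(\Gamma_{ij})&\lesssim\delta^{34}f_v(F^1_i)+\delta^{-2}f_v(F^1_i\cap Z^2_j)+\delta^{178}f_v([n]).\end{aligned}$$

Multiply by $G_{(i,j),v}$ and sum over these $v$. By (6.5) and (6.3), each term on the right contributes $O(n\delta^{177})$. Since $W_v\le f_v$,

$$\sum_{v:\ (i,j)\text{ not exceptional}}G_{(i,j),v}\,W_v(\Gamma_{ij})\lesssim n\delta^{177}.$$

For large $n$ this is negligible in comparison with (6.4). From $T/20\le\widetilde T\le Y+GW$ we conclude that, for every $(i,j)$,

$$n\delta^{176}\lesssim Y_{(i,j)}(\Gamma_{ij})+\sum_{v:\ (i,j)\text{ exceptional}}G_{(i,j),v}\,W_v(\Gamma_{ij}).\tag{6.7}$$

*Counting.* The entries of $Y$ are at most $1$. By (6.5), each product $G_{(i,j),v}W_{vl}$ is at most $\delta^{-1}$. Summing (6.7) over the $n^2$ pairs therefore gives

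$$n^3\delta^{176}\lesssim\operatorname{nnz}Y+\delta^{-1}q^2\operatorname{nnz}W\le\delta^{-1}q^2tS\lesssim\delta^{-1802}S.$$

Hence $S\gtrsim n^3\delta^{1978}=n^{3-21758/d}$. □

We can now prove the main result. Here $M_0$ is the Jacobian at $X=0$.

**Theorem 6.2.** *Let $d>22000$ be an integer, $k=d^2+d+3$ and $\varepsilon=22000/d$. For every sufficiently large $n$ there are $n\times n$ matrices $P\ge0$, $B_0>0$ and $C>0$ with the following property. Let $D,\Delta$ be any diagonal matrices with diagonal entries in $[1,2]$, and for $x\in(0,1]^n$ put*

$$A=\Delta-P,\qquad B=\operatorname{diag}(x)B_0,\qquad E=D.$$

*Then $M$ is an irreducible M-matrix of the form (1.2), with $\|M^{-1}\|_\infty\le2$, and:*

1. *every positive realization of a matrix approximating $M_0^{-1}$ has size at least $n^{3-\varepsilon}$;*
2. *every realization of such a matrix with condition number at most $n^{10/d}$ has size at least $n^{3-\varepsilon}$;*
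3. *every monotone program which approximates $X_*$, or a given Newton iterate $X^{(m)}$ with $m\ge1$, for all $x\in(0,1]^n$ has at least $n^{3-\varepsilon}$ instructions.*

*Proof.* Take $N_1,N_2$ from Theorem 6.1, of order $n'=\lfloor n/2\rfloor$. For $i,j,l\in[n']$ put

$$P_{i,n'+l}=\frac{N_1(i,l)}{4n},\qquad(B_0)_{n'+l,j}=\frac{N_2(j,l)}{4n}.$$

The other entries of $P$ are zero. Complete $B_0$ by repeating rows and columns of the block just defined, which does not change its rank. Let every entry of $C$ be $1/(4n)$.

The matrix $N$ in (1.2) has rank at most $1+\operatorname{rank}N_1+\operatorname{rank}N_2\le k$, and its row sums are at most $1/2$. Hence $M$ is a nonsingular M-matrix with $\|M^{-1}\|_\infty\le2$. It is irreducible because $B,C>0$.

Write $\operatorname{vec}B=Qx$, where $Q\ge0$ has one nonzero entry per row. Then $\operatorname{vec}X^{(1)}=M_0^{-1}Qx$, that is,

$$(\Delta_{ii}+D_{jj})X^{(1)}_{ij}=x_i(B_0)_{ij}+(PX^{(1)})_{ij}.$$

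The rows of $P$ with index greater than $n'$ vanish. So, for $i,j,l\in[n']$, the coefficient of $x_{n'+l}$ in $X^{(1)}_{ij}$ is

$$\frac{N_1(i,l)\,N_2(j,l)}{16n^2\,(\Delta_{ii}+D_{jj})(\Delta_{n'+l,n'+l}+D_{jj})}.$$

The product of the last two factors in the denominator lies in $[4,16]$. Therefore every matrix approximating $M_0^{-1}Q$ has a submatrix which, after multiplication by a positive scalar, lies between $T/12$ and $T$.

Consider a realization of a matrix approximating $M_0^{-1}$. Replace $U$ by $UQ$, then delete the unwanted rows of $V$ and columns of $UQ$, and rescale $V$. These operations preserve positivity, and they increase neither the size nor the condition number. For large $n$ we have $n^{10/d}\le(n')^{11/d}$, so Theorem 6.1 proves parts 1 and 2.

For part 3, let $\sigma=\|x\|_\infty$. The map

$$X\mapsto\Big(\frac{(B+PX+XCX)_{ij}}{\Delta_{ii}+D_{jj}}\Big)_{i,j}$$

is order-preserving on nonnegative matrices. It takes the set of matrices with entries in $[0,\sigma/(4n)]$ into itself, because $\frac12(1+\frac14+\frac1{16})<1$. Its iterates from $0$ thus converge to a solution of (1.1) in this set, and so $X_*=O(\sigma)$. Since

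$$\operatorname{vec}(X_*-X^{(1)})=M_0^{-1}\operatorname{vec}(X_*CX_*),\qquad X^{(1)}\le X^{(m)}\le X_*,$$

both $\operatorname{vec}X_*$ and $\operatorname{vec}X^{(m)}$ equal $M_0^{-1}Qx+O(\sigma^2)$.

Let $\Psi(x)$ be the vector of outputs of a monotone program with $\ell$ instructions, as in part 3. It is differentiable at $0$. Letting $x\to0$ along the ray through a vector $\xi>0$ gives $\Psi(0)=0$ and

$$\tfrac12M_0^{-1}Q\xi\le\Psi'(0)\xi\le\tfrac32M_0^{-1}Q\xi.$$

By continuity this holds for all $\xi\ge0$, so $\Psi'(0)$ approximates $M_0^{-1}Q$.

By the chain rule, $\Psi'(0)=V\mathcal B^{-1}U$. Here $U$ and the strictly lower triangular matrix $I-\mathcal B$ hold the partial derivatives of the instructions, and $V$ selects the outputs. This realization is positive and has size at most $3\ell+n^2$. Theorem 6.1 gives $3\ell+n^2\gtrsim n^{3-21758/d}$, and part 3 follows. □

Parts 1 and 2 are not peculiar to the first step. The submatrix of $M_X^{-1}Q$ used in the proof is positive at $X=0$ and depends continuously on $X$. Theorem 6.1 allows the factor $20$ where we needed only $12$. Hence the same bounds hold at every Newton iterate when $x$ is sufficiently small.

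Let $e(k)$ be the infimum of the numbers $e$ such that, for all equations (1.1), (1.2), the inverse Jacobian at each Newton iterate has a positive realization of size $O(n^e)$.

**Corollary 6.3.** *We have $e(k)=2$ for $1\le k\le4$. There is an absolute constant $c$ such that, for $k\ge5$,*

$$3-\frac c{\sqrt k}\le e(k)\le3-\frac2{k-1}.$$

*Proof.* A realization of a matrix of rank $n^2$ has size at least $n^2$, so $e(k)\ge2$. The upper bounds follow from Theorem 3.1. For large $k$, apply Theorem 6.2 with $d=\lfloor\sqrt k\rfloor-1$. The remaining values of $k$ are covered by enlarging $c$. □

## 7. Numerical stability

If $\mathcal B$ is replaced by $\mathcal B+\mathcal F$ with $|\mathcal F|\le u|\mathcal B|$, the first-order change in $V\mathcal B^{-1}U$ is $-V\mathcal B^{-1}\mathcal F\mathcal B^{-1}U$. For each entry, the largest possible modulus of this change is $u$ times the corresponding entry on the left-hand side of (2.1).

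A fixed sequence of additions, subtractions and multiplications by constants is a realization with a triangular matrix $\mathcal B$. Its condition number thus measures the worst first-order effect of relative errors in its intermediate operands and results. Part 2 of Theorem 6.2 applies to all such algorithms.

In our example the linear problem itself is very well conditioned. We have $M_0=\mathcal D-I\otimes P$, and the matrix $R=\mathcal D^{-1}(I\otimes P)$ satisfies $R^2=0$. Hence

$$M_0^{-1}=(I+R)\mathcal D^{-1},\qquad M_0^{-1}|M_0|M_0^{-1}=(I+3R)\mathcal D^{-1}\le3M_0^{-1}.$$

The choice $\mathcal B=M_0$, $U=V=I$ is therefore a positive realization of size $O(n^3)$ with condition number at most $3$. Any realization of size less than $n^{3-\varepsilon}$ has condition number greater than $n^{10/d}$.

For this example the loss need not exceed a small power of $n$. Expanding the square in (6.1) gives $P=P_1P_2$, with inner dimension at most $k$ and $|P_1||P_2|\le2n^{1320/d}P$. Use these factors in (3.1), with $\mathcal B_0=I$.

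The resulting $\mathcal B$ is triangular up to a permutation, and the paths in its graph have at most two edges. In the path expansion of (2.1), each path is then counted at most five times. So this realization has size $O(n^2)$ and condition number at most $10n^{1320/d}$. The least condition number attainable with size below $n^{3-\varepsilon}$ is therefore $n^{\Theta(1/d)}$.

## 8. Open problems

Corollary 6.3 places $3-e(k)$ between constant multiples of $1/k$ and $1/\sqrt k$, and we do not know the correct order. The square root arises because (6.1) has rank of order $d^2$ while the vectors lie in $\mathbb R^d$.

We also do not know the first $k$ with $e(k)>2$. It is at least $5$. Our proof, whose constants we have not tried to optimize, shows only that it is below $5\cdot10^8$.

Finally, the lower bounds concern the two models of Section 2. They do not cover algorithms that branch on the residual, or nonlinear algorithms that use general quotients. The cost of an entrywise accurate Newton step in those models is not settled here.

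## References

[1] D. A. Bini, B. Iannazzo, and F. Poloni. A fast Newton's method for a nonsymmetric algebraic Riccati equation. *SIAM J. Matrix Anal. Appl.*, 30:276–290, 2008.

[2] J. E. Cohen and U. G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 190:149–168, 1993.

[3] M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, and J. H. Korhonen. Separating OR, SUM, and XOR circuits. *J. Comput. System Sci.*, 82:793–801, 2016.

[4] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.*, 48(3), 2012.

[5] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45:653–750, 1998.

[6] C.-H. Guo and N. J. Higham. Iterative solution of a nonsymmetric algebraic Riccati equation. *SIAM J. Matrix Anal. Appl.*, 29:396–412, 2007.

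[7] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. In *35th Computational Complexity Conference*, 2020.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] B. Iannazzo, M. Najafi Kalyani, and F. Poloni. The mmatrix toolbox: componentwise accurate algorithms for M-matrices with triplet representation. arXiv:2607.05437, 2026.

[10] J. Juang and W.-W. Lin. Nonsymmetric algebraic Riccati equations and Hamiltonian-like matrices. *SIAM J. Matrix Anal. Appl.*, 20:228–243, 1999.

[11] S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 9:1–123, 2013.

[12] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.*, 375, 2022. arXiv:2006.08836.

[13] J. Matoušek. Reporting points in halfspaces. *Comput. Geom.*, 2:169–186, 1992.

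[14] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[15] K. Mehlhorn. Some remarks on Boolean sums. *Acta Inform.*, 12:371–375, 1979.

[16] W. Miller. Computational complexity and numerical stability. *SIAM J. Comput.*, 4:97–107, 1975.

[17] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106:385–390, 1992.

[18] J. Xue, S. Xu, and R.-C. Li. Accurate solutions of M-matrix algebraic Riccati equations. *Numer. Math.*, 120:671–700, 2012.
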